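\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\newcommand{\Om}{\Omega}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\boldm}{\boldsymbol{m}}

\title{On the rate of convergence of continuous and discrete unbalanced optimal transport at the critical penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Beckmann formulation of unbalanced optimal transport (UOT) between two distributions of equal mass, the optimal source vanishes once the penalty $\alpha$ exceeds a critical value $\alpha^*$. We study how fast it vanishes as $\alpha\uparrow\alpha^*$, for bounded densities on the unit cube of $\R^d$. For the $\ell_1$ ground norm in the plane, its mass is shown to be $O(\sqrt{(\alpha^*-\alpha+h)/\alpha})$, both on a grid of mesh size $h$ and in the continuum ($h=0$). The exponent $1/2$ is optimal, in $\alpha^*-\alpha$ as well as in $h$. For the same norm in any dimension $d\ge2$, explicit examples rule out every exponent above $1/d$. For the $\ell_p$ norms with $p>2$ and $d\geq 2$, they rule out a linear rate that is uniform over bounded densities. Finally, for the continuous problem with any $\ell_p$ norm and in any dimension, we prove a logarithmic rate for bounded densities and a linear rate for densities of bounded variation.
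\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two distributions by the least cost of moving one onto the other; see \cite{santambrogio,villani} for the theory. Unbalanced optimal transport (UOT) also allows mass to be created and destroyed at a price \cite{chizat,piccoli}. This is useful even when the two masses agree, since the price then decides how much of the mass is transported.

We first recall the model. Let $\Om=[0,1]^d$ and $1\le p<\infty$, let $\rho_0,\rho_1$ be measures on $\Om$ of equal mass, and put $\rho=\rho_0-\rho_1$. The Beckmann formulation of UOT with penalty $\alpha>0$ is
\begin{equation}\label{eq:uot}
W(\alpha)=\min\Big\{\int_\Om|\boldm|_p+\alpha\|\eta\|:\ \nabla\cdot\boldm=\rho+\eta\ \text{in }\Om,\quad \boldm\cdot\boldsymbol n=0\ \text{on }\partial\Om\Big\}.
\end{equation}
Here $\boldm$ and $\eta$ are measures, the constraint is understood weakly, and $\|\eta\|$ is the total variation norm. Requiring $\eta=0$ gives Beckmann's OT problem \cite{beckmann}, whose value $W(\infty)$ is the Wasserstein-1 distance for the ground norm $\ell_p$. We write $\eta_\alpha$ for any optimal source in \eqref{eq:uot}.

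Xiong, Li, Zhu and Zhang \cite{xiong} proved that \eqref{eq:uot} $\Gamma$-converges to the OT problem as $\alpha\to\infty$. For the finite difference scheme of \cite{li} they showed that $\eta_\alpha=0$ whenever $\alpha>d/2$, whatever the mesh size. Each $\rho$ thus has a critical value $\alpha^*$ beyond which UOT and OT agree, and a quantitative version of the convergence has to describe the limit $\alpha\uparrow\alpha^*$. In the experiments of \cite[Section 5]{xiong}, the source decays gradually to zero along a curve that hardly depends on the mesh. Some hypothesis is needed for such behavior, because for two Dirac masses the whole source disappears at once. We ask what can be guaranteed when the densities are merely bounded, as the intensities of an image are.

Problem \eqref{eq:uot} is the Lagrangian form of optimal partial transport \cite{caffarelli,figalli}, with multiplier $2\alpha$. The closest earlier result concerns the quadratic cost: under hypotheses on the data and their supports, D\'avila and Kim \cite{davila} proved that the transported mass is a Lipschitz function of the multiplier. For distance costs, the variational formulation and its discretization were studied in \cite{barrett,ryu}, and the uniqueness of the transported submeasures in \cite{igbida}. The whole family of partial transports is computed in \cite{phatak}. To our knowledge, no modulus of continuity in $\alpha$ has been established for a distance cost.

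We obtain three results. The first is that for $d=2$, $p=1$ and $|\rho|\le\Lambda$,
\begin{equation}\label{eq:main}
0\le\|\eta_\alpha\|-\|\eta_\beta\|\le C\Lambda\Big(\frac{\beta-\alpha+h}{\alpha}\Big)^{1/2},\qquad 0<\alpha<\beta,
\end{equation}
where $h$ is the mesh size, $h=0$ in the continuous problem, and $C$ is an absolute constant. For $h=0$ the source therefore vanishes at the rate $(\alpha^*-\alpha)^{1/2}$, and the value converges at the rate $(\alpha^*-\alpha)^{3/2}$. The second result is that these exponents cannot be improved. For $p=1$ and every $d\ge2$, we construct bounded data on the grid whose source drops from $ch^{1/d}$ to zero at $\alpha^*$. We also construct one bounded density whose source decays no faster than $(\alpha^*-\alpha)^{1/d}$, up to a logarithmic factor. A related example excludes a uniform linear rate for $p>2$. The third result holds for the continuous problem with any $d$ and $p$: bounded data have at least a logarithmic rate, and data of bounded variation have a linear one. For bounded data we determine the optimal exponent only when $d=1$, or $d=2$ and $p=1$.

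The proofs use the classical decomposition into augmenting paths \cite{ahuja}, and monotone staircases of the kind used for shortest paths among rectangular obstacles \cite{rezende}. The main step for \eqref{eq:main} is to enclose the starting points of the augmenting paths by a short fence, each piece of which can be crossed by only a small mass of paths.

Section \ref{sc:background} collects the facts on partial transport that we need. Section \ref{sc:general} contains the rates valid for all $d$ and $p$. In Section \ref{sc:discrete} we prove \eqref{eq:main}, and in Section \ref{sc:examples} we construct the examples.

\section{Background on partial transport}\label{sc:background}

\subsection{Notation and definitions}

Throughout, $\rho=\rho^+-\rho^-$ is a finite signed measure on $\Om$ with $\rho(\Om)=0$. Distances $|x-y|$, geodesics and Lipschitz constants refer to the $\ell_p$ norm. The letters $C,c$ denote positive constants depending only on $d$ and $p$, and $\one=(1,\dots,1)$.

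For $h=1/N$ let $\Om_h=\{0,h,\dots,1\}^d$. We denote by $\cA_h(\Lambda)$ the set of measures $\rho=h^d\sum_{x\in\Om_h}\rho_h(x)\delta_x$ of total mass zero with $|\rho_h|\le\Lambda$. The set $\cA_0(\Lambda)$ consists of the densities of integral zero with $|\rho|\le\Lambda$.

The function $W$ is concave and nondecreasing. The \emph{critical value} is
\[
\alpha^*=\inf\{\alpha>0:\ W(\alpha)=W(\infty)\}.
\]
An optimal pair for $\alpha$ is feasible for every $\beta$, so $W(\beta)\le W(\alpha)+(\beta-\alpha)\|\eta_\alpha\|$. Hence $W'(\alpha+)\le\|\eta_\alpha\|\le W'(\alpha-)$. Our upper bounds are stated for
\[
D(\alpha,\beta)=W'(\alpha-)-W'(\beta+),\qquad 0<\alpha\le\beta.
\]
For every choice of minimizers, $0\le\|\eta_\alpha\|-\|\eta_\beta\|\le D(\alpha,\beta)$ when $\alpha<\beta$, and
\begin{equation}\label{eq:sandwich}
\frac{W(\infty)-W(\alpha)}{\alpha^*-\alpha}\le\|\eta_\alpha\|\le D(\alpha,\alpha^*),\qquad 0<\alpha<\alpha^*.
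\end{equation}

Given a $1$-Lipschitz function $u$ on $\R^d$, the \emph{slack} of two points is
\[
\sigma(x,y)=|x-y|-|u(x)-u(y)|\ge0.
\]
If $u(x)\le u(y)$ and $z,z'$ lie in this order on a geodesic from $x$ to $y$, the triangle inequality gives
\begin{equation}\label{eq:slack}
u(z')-u(z)\ge|z'-z|-\sigma(x,y).
\end{equation}

\subsection{Auxiliary results}

The following statements are standard, and their proofs are recalled in Appendix \ref{apdx}. A \emph{partial plan} is a positive measure $\gamma$ on $\Om\times\Om$ whose marginals are at most $\rho^+$ and $\rho^-$. The first statement is the duality with the flat metric; see \cite[Theorem 13]{piccoli} and \cite{barrett}.

\begin{proposition}\label{prop:dual}
For every $\alpha>0$,
\begin{align*}
W(\alpha)&=\max\Big\{-\int u\,\dif\rho:\ u:\R^d\to[0,2\alpha]\ \text{is $1$-Lipschitz}\Big\}\\
&=\min\Big\{\int|x-y|\,\dif\gamma+2\alpha\big(\|\rho^+\|-\|\gamma\|\big):\ \gamma\ \text{is a partial plan}\Big\}.
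\end{align*}
In particular $\alpha^*\le d^{1/p}/2$.
\end{proposition}

\begin{lemma}\label{lem:paths}
Let $\rho\in\cA_h(\Lambda)$ with $h>0$, let $W$ be differentiable at $\alpha<\beta$, and put $\delta=\beta-\alpha+h$. There are a $1$-Lipschitz function $u:\R^d\to[0,2\alpha]$ and a finite family of paths with positive weights, of total weight $F\ge D(\alpha,\beta)/2$, with the following properties.
\begin{enumerate}[(i)]
\item Each path is a sequence $z_0,\dots,z_m$ of distinct points of $\Om_h$ with $u(z_0)=0$ and $u(z_m)=2\alpha$.
\item Along each path, $\sum_i\sigma(z_i,z_{i+1})\le2\delta$.
\item The paths having a given point as a vertex have total weight at most $\Lambda h^d$.
\end{enumerate}
\end{lemma}

We call a pair $(z_i,z_{i+1})$ a \emph{step}. Its endpoints need not be neighbors in the grid.

\begin{lemma}\label{lem:limit}
Let $\Phi$ be continuous on $(0,\infty)\times[0,\infty)$. Suppose that $D(\alpha,\beta)\le\Lambda\Phi(\alpha,\beta-\alpha+h)$ whenever $h>0$, $\rho\in\cA_h(\Lambda)$ and $W$ is differentiable at $\alpha<\beta$. Then the same bound holds for all $h\ge0$, $\rho\in\cA_h(\Lambda)$ and $0<\alpha\le\beta$.
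\end{lemma}

\section{Rates of convergence from UOT to OT}\label{sc:general}

We begin with two estimates that hold in every dimension and for every ground norm $\ell_p$.

\begin{theorem}\label{thm:general}
Let $d\ge1$, $1\le p<\infty$ and $0<\alpha<\beta$.
\begin{enumerate}[(i)]
\item If $\rho$ is a density whose extension by zero to $\R^d$ has finite variation $V=\int_{\R^d}|\nabla\rho|$, then
\[
D(\alpha,\beta)\le CV\,\frac{\beta-\alpha}{\alpha^2}.
\]
\item If $\rho\in\cA_h(\Lambda)$ with $h\ge0$, then
\[
D(\alpha,\beta)\le\frac{C\Lambda}{\log\big(2+\alpha/(\beta-\alpha+h)\big)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $W$ is constant on $[d/2,\infty)$, it suffices to consider $\alpha\le d$.

(i) Let $u$ be a maximizer in Proposition \ref{prop:dual}. The dilation $\lambda u(\cdot/\lambda)$ is admissible for the penalty $\lambda\alpha$. Therefore $g(\lambda)=-\int\lambda u(x/\lambda)\rho(x)\,\dif x$ satisfies $g(\lambda)\le W(\lambda\alpha)$, with equality at $\lambda=1$. Differentiating and changing variables,
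\[
g'(\lambda)=-\int\big(u(y)-y\cdot\nabla u(y)\big)\lambda^d\rho(\lambda y)\,\dif y.
\]
For $|\lambda-1|\le1/2$ the first factor is bounded by $C$ on the relevant set $[0,2]^d$, and
\[
\|\lambda^d\rho(\lambda\,\cdot)-\rho\|_{L^1}\le C|\lambda-1|(\|\rho\|_{L^1}+V)\le CV|\lambda-1|.
\]
Thus $|g'(\lambda)-g'(1)|\le CV|\lambda-1|$, and
\[
W(\alpha+t)+W(\alpha-t)-2W(\alpha)\ge-CVt^2/\alpha^2,\qquad |t|\le\alpha/2.
\]
It follows that $-CV/\alpha^2\le W''\le0$ in the sense of distributions, which gives the claim.

(ii) By Lemma \ref{lem:limit}, it is enough to bound the weight $F$ in Lemma \ref{lem:paths}. Fix $t\in[2d\delta,2\alpha)$ and let $Z_t=\Om\cap\{u=t\}$. Every path has a step $(x,y)$ with $u(x)\le t<u(y)$. The segment $[x,y]$ meets $Z_t$, and by \eqref{eq:slack} it does so within distance $t+2\delta\le2t$ of $x$. The cube of side $h$ centered at $x$ is then within distance $3t$ of $Z_t$. Hence
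\[
F\le\Lambda\operatorname{vol}\{\operatorname{dist}(\cdot,Z_t)\le3t\}\le C\Lambda kt^d,
\]
where $k$ is the size of a maximal $t$-separated subset of $Z_t$. The open balls of radius $t/3$ about these $k$ points are disjoint. Each has volume at least $ct^d$ in $\Om$, so
\[
F\le C\Lambda\operatorname{vol}\big(\Om\cap\{2t/3<u<4t/3\}\big).
\]
The sets on the right are disjoint for $t=2^jd\delta$, $j\ge1$. Summing over them gives $F\log(\alpha/(d\delta))\le C\Lambda$ if $\alpha\ge2d\delta$. Otherwise we use the trivial bound $F\le2^d\Lambda$.
\end{proof}

\begin{remark}\label{rem:linear}
Part (i) covers silhouettes of finite perimeter, and its exponent is optimal. Indeed, if $\rho=1$ for $x_1<1/2$ and $\rho=-1$ for $x_1>1/2$, then $W(\alpha)=\alpha-\alpha^2$ for $\alpha\le\alpha^*=1/2$, and $\|\eta_\alpha\|=2(\alpha^*-\alpha)$.
\end{remark}

\section{The sharp rate in the discrete setting and its continuum limit}\label{sc:discrete}

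\subsection{The discretized problem}

In this section $p=1$. The discrete problem of \cite{xiong} is then
\begin{equation}\label{eq:duot}
\min\Big\{h^d\sum_{x\in\Om_h}\big(|\boldm_h(x)|_1+\alpha|\eta_h(x)|\big):\ \operatorname{div}^h\boldm_h-\eta_h=\rho_h\Big\}.
\end{equation}
Here $\operatorname{div}^h\boldm_h(x)=h^{-1}\sum_i(m_{h,i}(x)-m_{h,i}(x-he_i))$, and $m_{h,i}(x)=0$ unless both $x$ and $x+he_i$ belong to $\Om_h$. The dual linear program has the constraints $|\varphi|\le\alpha$ and $|\varphi(x+he_i)-\varphi(x)|\le h$. The latter say that $\varphi$ is $1$-Lipschitz for $\ell_1$. By Proposition \ref{prop:dual}, the value of \eqref{eq:duot} is $W(\alpha)$ for the measure $h^d\sum_x\rho_h(x)\delta_x$. All of Section \ref{sc:background} therefore applies to \eqref{eq:duot}, with $\|\eta_\alpha\|=h^d\sum_x|\eta_h(x)|$.

\begin{theorem}\label{thm:sharp}
Let $p=1$, $d\in\{1,2\}$, $h\ge0$ and $\rho\in\cA_h(\Lambda)$. Then
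\[
D(\alpha,\beta)\le C\Lambda\Big(\frac{\beta-\alpha+h}{\alpha}\Big)^{1/d},\qquad 0<\alpha\le\beta.
\]
In particular, for $0<\alpha<\alpha^*$,
\[
\frac{W(\infty)-W(\alpha)}{\alpha^*-\alpha}\le\|\eta_\alpha\|\le C\Lambda\Big(\frac{\alpha^*-\alpha+h}{\alpha}\Big)^{1/d}.
\]
\end{theorem}

The case $d=2$ requires three lemmas. In all of them we use the function $u$, the number $\delta\ge h$ and the paths of Lemma \ref{lem:paths}, and we assume that $\delta\le\alpha/2500$.

\subsection{Paths visiting a nearly affine piece of the potential}

For $\tau\in\{\pm1\}^2$ put $s_\tau(x)=\tau\cdot x-u(x)$. The set on which $s_\tau$ is nearly constant may have a large area. The first lemma shows that few paths can reach it.

\begin{lemma}\label{lem:level}
Let $B$ be an axis-parallel square of side $8\alpha$, let $\tau\in\{\pm1\}^2$ and $\kappa\in\R$. Consider the paths for which there is $k$ with $z_0,\dots,z_k\in B$ and $|s_\tau(z_k)-\kappa|\le4\delta$. Their total weight is at most $C\Lambda\alpha\delta$.
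\end{lemma}

\begin{proof}
After reflections, $\tau=\one$. The function $s=s_\tau-\kappa$ is nondecreasing in each coordinate, and so is its truncation $\psi=\max(-8\delta,\min(s,8\delta))$. Choose a multiple $r$ of $h$ in $[10\delta,11\delta]$ and set
\[
\omega(z)=\psi(z+r\one)-\psi(z-r\one).
\]
Then $|\psi(y)-\psi(z)|\le\omega(z)$ whenever $|y-z|\le r$. We claim that
\begin{equation}\label{eq:onestep}
|\psi(z')-\psi(z)|\le\omega(z)+\sigma(z,z')\qquad\text{if }|s(z)|\le8\delta\text{ and }\sigma(z,z')\le2\delta.
\end{equation}
Suppose that $u(z')\ge u(z)$. The coordinatewise minimum $y$ of $z$ and $z'$ lies on a geodesic from $z$ to $z'$. By \eqref{eq:slack},
\[
0\le s(z')-s(y)\le\sigma(z,z'),\qquad s(y')\le s(z)-2|y'-z|+2\delta\quad\text{for }y'\in[z,y].
\]
If $|y-z|>r$, the point $y'\in[z,y]$ at distance $r$ from $z$ has $s(y)\le s(y')<-8\delta$, so $\psi(y)=\psi(y')$. Whether or not $|y-z|>r$, we obtain $|\psi(y)-\psi(z)|\le\omega(z)$, and \eqref{eq:onestep} follows. The case $u(z')<u(z)$ is symmetric, with the coordinatewise maximum in place of the minimum.

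Next we show that each of the paths in question satisfies
\begin{equation}\label{eq:toll}
\sum_{l=0}^k\omega(z_l)\ge2\delta.
\end{equation}
Suppose that $|s(z_i)|>8\delta$ for some $i<k$, and take the last such $i$. Then $|\psi(z_i)-\psi(z_k)|\ge4\delta$. Apply \eqref{eq:onestep} with $(z,z')=(z_l,z_{l-1})$ for $i<l\le k$. Since the slacks sum to at most $2\delta$, we get \eqref{eq:toll}.

If there is no such $i$, the same argument gives $\psi(z_0)\ge-6\delta-\sum_{l=1}^k\omega(z_l)$. As $u\ge0=u(z_0)$, we have $s(z_0-r\one)\le s(z_0)-2r<-8\delta$. Hence $\omega(z_0)\ge\psi(z_0)+8\delta$, and \eqref{eq:toll} holds again.

By \eqref{eq:toll} and Lemma \ref{lem:paths}(iii), the total weight is at most $(2\delta)^{-1}\Lambda h^2\sum_{z\in\Om_h\cap B}\omega(z)$. On a diagonal $z+h\Z\one$ the sum of $\omega$ telescopes, and is at most $(2r/h)\cdot16\delta$. At most $C\alpha/h$ diagonals meet $B$, which proves the lemma.
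\end{proof}

\subsection{A short fence around the starting points}

Put $w=\sqrt{\alpha\delta}$, so that $h\le\delta\le w/50$. We introduce an auxiliary axis-parallel lattice of spacing $w$, translated so that its lines avoid $\Om_h$. From now on, edges and cells are those of this lattice. Each step of a path is drawn as a horizontal segment followed by a vertical one. This is an $\ell_1$ geodesic. Its horizontal part can meet only vertical edges, and its vertical part only horizontal edges.

\begin{definition}
A segment is \emph{taut} if its endpoints have slack at most $2\delta$. An edge is \emph{covered} if it contains the midpoint of a taut segment of length $12w$ perpendicular to it. An edge is \emph{blocked} if it is covered and none of the four perpendicular edges sharing an endpoint with it is covered. All other edges are \emph{open}.
\end{definition}

\begin{lemma}\label{lem:edge}
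Let $B$ be as in Lemma \ref{lem:level} and let $e$ be an open edge. Consider the paths for which there is $k$ such that $z_0,\dots,z_{k+1}\in B$ and the step $(z_k,z_{k+1})$ meets $e$. Their total weight is at most $C\Lambda\alpha\delta$.
\end{lemma}

\begin{proof}
The orientation of the step will play no role, so we may suppose that $e$ is vertical. Write the step as a horizontal segment $[x,o]$ and a vertical segment $[o,y]$, where $\{x,y\}=\{z_k,z_{k+1}\}$. Let $z$ be the point where $[x,o]$ meets $e$. There are three cases.

$\bullet$ One of $x,y$ is within $20w$ of $z$. By Lemma \ref{lem:paths}(iii), such paths have weight at most $C\Lambda w^2=C\Lambda\alpha\delta$.

$\bullet$ Neither is, and $|o-z|<6w$. Both sides of the rectangle with opposite corners $x,y$ are then longer than $w$, so the rectangle contains a lattice point $v$ within $8w$ of $e$. Let $\tau$ be the sign pattern of the vector from the endpoint where $u$ is smaller to the other endpoint. By \eqref{eq:slack}, $|s_\tau(x)-s_\tau(v)|\le2\delta$. There are boundedly many pairs $(\tau,v)$, and Lemma \ref{lem:level} applies to each.

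$\bullet$ Neither is, and $|o-z|\ge6w$. Now $[x,o]$ contains a taut segment of length $12w$ centered at $z$, so $e$ is covered. Since $e$ is open, an adjacent horizontal edge is covered by a taut vertical segment. Fix one such segment $I$, depending only on $e$, and let $v$ be its midpoint. The segments $I$ and $[x,o]$ intersect. Let $\tau_1$ and $\tau_2$ be the directions in which $u$ increases along $[x,o]$ and $I$, respectively. By \eqref{eq:slack}, $s_\tau$ varies by at most $2\delta$ on each of the two segments. Thus $|s_\tau(x)-s_\tau(v)|\le4\delta$, and Lemma \ref{lem:level} applies again.
\end{proof}

It remains to build a fence out of open edges. In the next lemma, lengths are measured in units of $w$, the origin is an arbitrary lattice point, and $U=u/w$.

\begin{lemma}\label{lem:fence}
For each integer $n\ge1$ there is a set of at most $Cn$ open edges with the following property. A continuous curve that starts at a zero of $U$ in $(-n,n)^2$ cannot leave $[-37n,37n]^2$ without first meeting one of these edges.
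\end{lemma}

\begin{proof}
\emph{Step 1. Sliding along blocked edges.} Suppose that the vertical edge from $(i,j)$ to $(i,j+1)$ is covered. Since $2\delta\le w$, \eqref{eq:slack} gives a sign $\epsilon$ such that
\begin{equation}\label{eq:covered}
\epsilon\big(U(i+k',j')-U(i+k,j')\big)\ge k'-k-3,\qquad -6\le k\le k'\le6,\quad j'\in\{j,j+1\}.
\end{equation}
Hence $U\ge3$ at both endpoints. Moreover, covered edges at the positions $i$ and $i+1$ have the same sign, namely that of $U(i+6,j)-U(i+1,j)$.

To go up from $(i,j)$, we move along row $j$ in the direction $-\epsilon$ until the edge above us is open, and then take that edge. Call its abscissa $N_j(i)$; if the first edge is open, $N_j(i)=i$. The horizontal edges used are adjacent to blocked vertical edges, so they are open. Cutting a slide of length $\ell$ into pieces of length six and a remainder, we see from \eqref{eq:covered} that it lowers $U$ by at least $\ell/2-3$. As $U$ is bounded, all runs of blocked edges are finite, and
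\begin{equation}\label{eq:slide}
U(N_j(i),j+1)\le U(i,j)-\tfrac12|N_j(i)-i|+4.
\end{equation}
The map $N_j$ fixes the open positions and sends each maximal run of blocked positions to one of its two neighbors. It is therefore nondecreasing. We go down by the same rule.

\emph{Step 2. Two vertical walls.} Let $S\subset[-n,n]^2$ be the set of corners of the closed cells that contain a zero of $U$ lying in $(-n,n)^2$. We may assume that $S$ is nonempty. We have $U\le2$ on $S$, so the edges at points of $S$ are open. Going up and down from $a=(a_1,a_2)\in S$ produces a doubly infinite curve of open edges. Let $P_a(j)$ be the abscissa at which it passes between rows $j$ and $j+1$. By \eqref{eq:slide}, the first $k$ slides in either direction have total length at most $2(2+4k)\le12k$. Hence
\begin{equation}\label{eq:range}
|P_a(j)|\le12|j|+25n.
\end{equation}

Set $R(j)=\max_{a\in S}P_a(j)$. The \emph{right wall} consists of the vertical edges at the positions $R(j)$ and of the segments in row $j$ joining $R(j-1)$ to $R(j)$. If $R(j)>R(j-1)$, this segment lies on a curve that attains $R(j)$. If $R(j)<R(j-1)$, it lies on a curve that attains $R(j-1)$. So the wall consists of open edges.

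We claim that its length in the rows $|j|\le40n$ is $O(n)$. Write $R=\max(R^+,R^-)$, where $R^+(j)$ is the maximum over $a_2\le j$ and $R^-(j)$ is the maximum over $a_2>j$. Since $N_j$ is nondecreasing, $R^+(j)=N_j(q_j)$, where $q_j$ is the largest of $R^+(j-1)$ and the abscissas of $S$ in row $j$. Put $\ell_j=|R^+(j)-q_j|$ and $V_j=U(R^+(j),j+1)$, with $V_j=0$ below the first row of $S$. From \eqref{eq:slide} and $U\le2$ on $S$ we get
\[
0\le V_j\le V_{j-1}+6-\ell_j/2.
\]
Thus $\sum_{j\le40n}\ell_j=O(n)$. Since $R^+(j)\ge R^+(j-1)-\ell_j$, the negative variation of $R^+$ on these rows is $O(n)$. By \eqref{eq:range}, so is its total variation. The same holds for $R^-$. Extending $R^\pm$ by a constant $-Cn$ where they are undefined adds only $O(n)$ to their variations, and the claim follows.

The \emph{left wall} is defined in the same way from $\min_aP_a$. Every zero of $U$ in $(-n,n)^2$ lies weakly between the two walls, because both vertical sides of its cell lie on curves through $S$. By \eqref{eq:range}, a curve that starts there and avoids the walls has $|x_1|\le37n$ whenever $|x_2|<n$. Exchanging the axes gives two horizontal walls, which force $|x_2|\le37n$ whenever $|x_1|<n$.

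\emph{Step 3. The corners.} Of two perpendicular edges with a common endpoint, at least one is open. So through any lattice point there is a doubly infinite monotone staircase of open edges, of either orientation. Take decreasing staircases through $\pm(n,n)$ and increasing ones through $\pm(n,-n)$. A curve that starts in $(-n,n)^2$ and avoids them stays in $\{|x_1|<n\}\cup\{|x_2|<n\}$.

A curve as in the statement therefore stays in $[-37n,37n]^2$ until it meets one of the four walls or four staircases. Only $O(n)$ of their edges meet this square, and they form the required set.
\end{proof}

\subsection{Proof of the rate}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:limit} and \eqref{eq:sandwich}, it suffices to show that $F\le C\Lambda(\delta/\alpha)^{1/d}$ in Lemma \ref{lem:paths}. We may assume $\alpha\le1$, since otherwise $D(\alpha,\beta)=0$.

Let $d=1$, and consider the paths starting in a closed interval of length $\alpha$. Let $a,b$ be the extreme zeros of $u$ in this interval. Since $u<2\alpha$ on $[a,b]$, each of these paths has a step whose segment contains $a$ or $b$. By \eqref{eq:slack}, one endpoint of that step is within $2\delta$ of $a$ or $b$. The paths thus have weight at most $C\Lambda\delta$, and $C/\alpha$ intervals cover $\Om$.

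Let $d=2$. As $F\le4\Lambda$, we may assume $\delta\le\alpha/2500$. Then $n=\lfloor\alpha/(50w)\rfloor\ge1$. Cover $\Om$ by $C\alpha^{-2}$ open squares of side $2nw$ centered at lattice points, and consider the paths starting in one of them. On the concentric square of side $74nw$ we have $u\le76nw<2\alpha$. So each of these paths leaves that square, and first meets one of the edges of Lemma \ref{lem:fence}. A step has length at most $2\alpha+2\delta$. Hence all vertices up to the end of the step that first meets these edges lie in the concentric square $B$ of side $8\alpha$. Lemma \ref{lem:edge} now gives
\[
F\le C\alpha^{-2}\cdot n\cdot\Lambda\alpha\delta\le C\Lambda\,\frac{\delta}{w}=C\Lambda\sqrt{\delta/\alpha}.\qedhere
\]
\end{proof}

\section{Examples of slow convergence}\label{sc:examples}

We now show that Theorem \ref{thm:sharp} is optimal in the plane, and that the worst case is slower in higher dimensions. Every $\rho\in\cA_0(1)$ is the difference of the probability densities $1\pm\rho/2$, so the continuous examples need no vacuum.

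\begin{theorem}\label{thm:lower}
Let $d\ge2$. The following bounds hold for every optimal source.
\begin{enumerate}[(i)]
\item Let $p=1$. For each sufficiently small $h=1/N$ there is $\rho\in\cA_h(1)$ with $\alpha^*\in[1/5,1/4]$ such that
\[
\|\eta_\alpha\|\ge ch^{1/d}\qquad\text{for all }0<\alpha<\alpha^*.
\]
\item Let $p=1$. For each $\delta\in(0,1/10)$ there is $\rho\in\cA_0(1)$ with $\alpha^*\in[1/5,1/4]$ such that
\[
\|\eta_\alpha\|\ge c\delta^{1/d}\qquad\text{at }\alpha=\alpha^*-\delta.
\]
\item Let $p=1$. There is one $\rho\in\cA_0(1)$ with $\alpha^*=1/4$ such that
\[
\|\eta_\alpha\|\ge c\,\frac{(\alpha^*-\alpha)^{1/d}}{|\log(\alpha^*-\alpha)|^2}\qquad\text{for all }0<\alpha<\alpha^*.
\]
\item Let $2<p<\infty$. For each sufficiently small $\delta>0$ there is $\rho\in\cA_0(1)$ with $\alpha^*\ge1/160$ such that
\[
\|\eta_\alpha\|\ge c\delta^{p/(2p-2)}\qquad\text{at }\alpha=\alpha^*-\delta.
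\]
\end{enumerate}
In each case the same lower bound holds for $(W(\infty)-W(\alpha))/(\alpha^*-\alpha)$.
\end{theorem}

All the examples are made of chains. A \emph{chain} is a measure $\sum_{i=0}^{2k+1}(-1)^i\mu_i$, where the $\mu_i$ are translates of a positive measure $\mu_0$. Its \emph{mass} is $\|\mu_0\|$. The translation from $\mu_i$ to $\mu_{i+1}$ is a \emph{rise} if $i$ is even and a \emph{fall} if $i$ is odd. The \emph{net length} is the total length of the rises minus that of the falls.

\begin{lemma}\label{lem:chains}
Let $\rho$ be a finite or countable sum of chains whose terms are carried by pairwise disjoint sets. Suppose that a $1$-Lipschitz function $u$ on the union of these sets takes values in $[0,2a]$ and increases along every rise by the length of that rise. Then $\alpha^*\le a$. If some of the chains have total mass $F$ and net lengths at least $\ell$, then
\[
W(\infty)-W(\alpha)\ge F(\ell-2\alpha).
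\]
\end{lemma}

\begin{proof}
The rises form a transport plan from $\rho^+$ to $\rho^-$ of cost $-\int u\,\dif\rho$. The function $u$ extends to $\R^d$ with the same Lipschitz constant and bounds. By Proposition \ref{prop:dual}, this cost therefore equals both $W(a)$ and $W(\infty)$. In the selected chains, replace the rises by the reversed falls. This gives a partial plan that transports $F$ less mass and saves at least $F\ell$ in transport cost.
\end{proof}

\medskip\noindent\textbf{I. The $\ell_1$ norm.}
We first construct many disjoint paths in $\Z^d$. Fix integers $n\ge\max(6,d)$ and $T\ge n^d$, and put $w_k=n^{d+1-k}$ for $2\le k\le d$. For $t=(t_2,\dots,t_d)$, $a=(a_2,\dots,a_d)$ and a \emph{height} $H$, define
\[
X(t,a,H)=\Big(H-\sum_{k=2}^da_k,\ t_2+a_2,\ \dots,\ t_d+a_d\Big).
\]
There is one path for each choice of
\[
t_k\in16w_k\{0,\dots,n^{k-1}-1\},\qquad q_k\in\{1,\dots,n\},\qquad r_k\in\{0,\dots,w_k-1\}\qquad(2\le k\le d),
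\]
so there are $n^{d^2-1}$ paths. The vector $t$ stays fixed along a path. Put
\[
g_k=\sum_{j\ge k}(q_j-1)n^{d-j}\in[0,w_k).
\]
The path starts at $H=0$ and $a_k=q_kw_k+r_k$. For $k=d,d-1,\dots,2$ in turn, it repeats the following two moves $q_k$ times:
\begin{itemize}
\item raise $H$ to $2w_k+g_k$, which is a move in the direction $e_1$;
\item lower both $H$ and $a_k$ by $w_k$, which is the move $-w_ke_k$.
\end{itemize}
This first half ends at $a=r$ and $H=w_2+g_2$. The second half visits, in reverse order, the images of these vertices under $(a,H)\mapsto(2r-a,T-H)$. The two halves are joined by a move in the direction $e_1$.

The whole path goes from height $0$ to height $T$. Its moves go alternately up and down, beginning and ending upwards, and the length of each move is its change of height. Informally, the starting points fill a thin sheet, and the first half gathers them one coordinate at a time into a narrow column.

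Every vertex has $0\le H\le T$ and satisfies, for each $k$,
\begin{equation}\label{eq:shape}
\Big|\sum_{j>k}a_j\Big|\le2w_k,\qquad a_k\ge w_k\ \Rightarrow\ H<3w_k,\qquad a_k<0\ \Rightarrow\ H>T-3w_k.
\end{equation}
The first bound follows from $|a_j|\le(n+1)w_j$. All vertices lie in the box
\begin{equation}\label{eq:box}
[-2n^d,T+2n^d]\times[-2n^d,18n^d]^{d-1}.
\end{equation}
The next lemma shows that the height is a $1$-Lipschitz function of the vertex.

\begin{lemma}\label{lem:separation}
Let $x=X(t,a,H)$ and $x'=X(t',a',H')$, with real parameters and $H,H'\in[0,T]$. Suppose that for some $k$ and $w>0$ we have $t_j=t_j'$ for $j<k$ and $|t_k-t_k'|\ge16w$. Suppose also that both points satisfy
\[
\Big|\sum_{j>k}a_j\Big|\le2w,\qquad a_k\ge w\ \Rightarrow\ H\le4w,\qquad a_k<0\ \Rightarrow\ H\ge T-4w.
\]
Then $|x-x'|_1\ge|H-H'|+4w$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote unprimed minus primed quantities, and assume $\Delta H\ge0$. Put $b=\sum_{j>k}\Delta a_j$, so that $|b|\le4w$. Then
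\[
|x-x'|_1\ge\Big|\sum_{j<k}\Delta x_j\Big|+|\Delta x_k|=|A|+|A'|,\qquad A=\Delta H-\Delta a_k-b,\quad A'=\Delta t_k+\Delta a_k.
\]
If $\Delta t_k>0$, then $A+A'\ge\Delta H+12w$. If $\Delta t_k<0$ and $\Delta a_k<w$, then $A-A'\ge\Delta H+10w$. Finally, if $\Delta a_k\ge w$, then $a_k\ge w$ or $a_k'<0$. In either case $\Delta H\le4w$, so $|A+A'|\ge8w\ge\Delta H+4w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)--(iii)]
We first check that all vertices are distinct. For different $t$ this follows from Lemma \ref{lem:separation} and \eqref{eq:shape}, with $k$ the first index at which the vectors $t$ differ and $w=w_k$. For fixed $t$, the vertex determines $(a,H)$, and hence $r$ and the half of the path to which it belongs. By reflection it suffices to treat the first half, where $H<T/2$. If $H=0$, then $a$ determines $q$. Otherwise $H$ lies in exactly one of the intervals $[w_k,3w_k)$. Its residue $g_k$ modulo $w_k$ determines $q_j$ for $j\ge k$, and $a_j$ determines $q_j$ for $j<k$. Thus the vertex determines the path, and no path repeats a pair $(a,H)$.

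For fixed $t$ the height is the affine function $H=x\cdot\one-\sum_kt_k$. Together with Lemma \ref{lem:separation}, this shows that $H$ is $1$-Lipschitz on the set of all vertices.

(i) Take $n=\lfloor(N/20)^{1/d}\rfloor$ and $T=\lfloor N/2\rfloor$. By \eqref{eq:box}, a translate of the vertex set scaled by $h$ lies in $\Om_h$. Let $\rho_h$ be alternately $1$ and $-1$ along each path, and zero elsewhere. We obtain chains of net length $Th$ and total mass $F=n^{d^2-1}h^d\ge ch^{1/d}$. Lemma \ref{lem:chains} with $u=hH$ gives $\alpha^*=Th/2$ and $W(\infty)-W(\alpha)\ge2F(\alpha^*-\alpha)$. We conclude by \eqref{eq:sandwich}.

(ii) Let $j_0$ be the least integer with $2^{j_0}\ge\max(6,d)$. For $j\ge j_0$ take
\[
n=2^j,\qquad h_j=\frac1{128\,n^d},\qquad T=\frac1{2h_j}-d.
\]
Replace each vertex $x$ by the cube $h_j(x+[0,1)^d)$, with density $\pm1$ as before, and set
\[
u\big(h_j(x+y)\big)=h_j(H+y\cdot\one),\qquad y\in[0,1)^d.
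\]
For fixed $t$ this is still an affine function with gradient $\one$. For different $t$, passing to cubes changes the distance and the difference of $u$ by at most $dh_j$ each. This is absorbed by the margin $4w_kh_j$ in Lemma \ref{lem:separation}. Hence $u$ is $1$-Lipschitz, with values in $[0,1/2]$. By \eqref{eq:box}, the cubes fit in $\Om$ after a translation. Lemma \ref{lem:chains} gives
\begin{equation}\label{eq:gap}
\alpha^*\le\tfrac14,\qquad W(\infty)-W(\alpha)\ge F_j\big(\tfrac12-dh_j-2\alpha\big),
\end{equation}
where $F_j=128^{-d}2^{-j}$. Choose the least $j\ge j_0$ with $dh_j\le\delta$, so that $2^{-j}\ge c\delta^{1/d}$. Then \eqref{eq:gap} gives $\alpha^*\ge1/4-\delta/2$, and $W(\infty)-W(\alpha)\ge F_j\delta$ at $\alpha=\alpha^*-\delta$. We conclude by \eqref{eq:sandwich}.

(iii) We combine parts of the configurations in (ii) for all $j\ge j_0$, measuring $t,a,H$ after scaling. Let $\omega_j=2^{-j}/128$ be the scaled value of $w_2$ in the $j$-th configuration. In this configuration we use only $m_j=\lceil2^j/j^2\rceil$ values of $t_2$, namely
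\[
t_2=\theta_j+16\omega_ji\quad(0\le i<m_j),\qquad\text{where }\theta_{j_0}=0,\quad\theta_{j+1}=\theta_j+16\omega_jm_j.
\]
Since $\theta_j\le\frac18\sum_{i\ge3}(i^{-2}+2^{-i})<\frac18$, the union still fits in $\Om$ after a translation.

For vertices in two configurations $j<j'$, apply Lemma \ref{lem:separation} with $k=2$, $w=\omega_j$ and $T=1/2$. Its hypotheses follow from \eqref{eq:shape}, because $\omega_{j'}\le\omega_j$ and $dh_{j'}\le dh_j\le\omega_j$. The margin $4\omega_j$ again absorbs the size of the cubes. So the cubes are disjoint, and $u$ is $1$-Lipschitz on their union.

Now \eqref{eq:gap} holds for one density $\rho$ and all $j\ge j_0$, with $F_j\ge128^{-d}2^{-j}j^{-2}$. Letting $j\to\infty$ shows that $\alpha^*=1/4$. Given $\alpha<1/4$, put $\delta=1/4-\alpha$ and choose $j$ as in (ii). Then $j\le C|\log\delta|$ and $W(\infty)-W(\alpha)\ge F_j\delta$, which proves the claim.
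\end{proof}

\medskip\noindent\textbf{II. The $\ell_p$ norms with $p>2$.}
Here we use the flatness of the unit sphere near $e_1$: a fall can be tilted sideways at very little cost.

\begin{proof}[Proof of Theorem \ref{thm:lower}(iv)]
It suffices to treat $d=2$, and to let $\rho$ and $u$ be independent of the other coordinates. Let $n$ be a large integer and put
\[
b=\lfloor n^{1-2/p}\rfloor,\qquad g(y)=\tfrac12\max(0,\min(y,nb)),\qquad G_i=\lfloor g(ib)\rfloor,\qquad T=G_n+5n.
\]
There is one path for each $t\in30n\{0,\dots,b-1\}$, $q\in\{1,\dots,n\}$ and $r\in\{0,\dots,b-1\}$. For $i=-q,\dots,n+q$ in turn, it visits the two points $(t+H,\,ib+r)$ with
\[
H=G_i+q\qquad\text{and then}\qquad H=G_i+3n+q,
\]
except that its first vertex has $H=0$ and its last has $H=T$. For fixed $t$ the vertices are distinct, since $i$ and $H-G_i$ determine $q$. Replace each vertex $x$ by the square $x+[0,1)^2$, on which we set $u=x_1-t$.

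On all these squares $-n\le u-g(x_2)\le6n$. Two points with different $t$ therefore satisfy $|\Delta u|\le|\Delta x_2|/2+7n$. If $|\Delta x_2|\ge14n$, this is at most $|\Delta x_2|$. Otherwise $|\Delta u|\le14n$ and $|\Delta x_1|\ge30n-14n>|\Delta u|$. Hence the squares are disjoint and $u$ is $1$-Lipschitz, with values in $[0,T+1]$.

The rises are parallel to $e_1$. A fall lowers $H$ by some $L\ge n$ and has length
\[
(L^p+b^p)^{1/p}\le L+b^pL^{1-p}\le L+1/n.
\]
There are at most $3n$ falls, so the net length is at least $T-3$.

After scaling by $\varepsilon=1/(40nb)$ and translating, the configuration fits in $\Om$. With densities alternately $\pm1$, the chains have total mass $F=nb^2\varepsilon^2=1/(1600n)$. Lemma \ref{lem:chains} gives
\[
2\alpha^*\le(T+1)\varepsilon,\qquad W(\infty)-W(\alpha)\ge F\big((T-3)\varepsilon-2\alpha\big).
\]
In particular $\alpha^*\ge(T-3)\varepsilon/2\ge1/160$. Choose the least $n$ with $4\varepsilon\le\delta$, so that $n\le C\delta^{-p/(2p-2)}$. Then $W(\infty)-W(\alpha^*-\delta)\ge F\delta$, and \eqref{eq:sandwich} completes the proof.
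\end{proof}

\section{Conclusions}

We have quantified the convergence of the source and of the value in the Beckmann formulation of UOT as the penalty approaches its critical value. For bounded data and the $\ell_1$ norm in the plane, the optimal exponents are $1/2$ and $3/2$. The corresponding discrete problem obeys the same law up to a jump of order $\sqrt h$, and such a jump can occur. For the $\ell_1$ norm no positive exponent is valid in all dimensions, whereas data of bounded variation always have a linear rate in the continuous problem. For bounded data with $d\ge3$, or with $d=2$ and $p>1$, our upper bound is only logarithmic, and the optimal rate remains open. In particular, we do not know whether it is linear for the Euclidean norm.

\begin{thebibliography}{99}

\bibitem{santambrogio}
F. Santambrogio. {\em Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{villani}
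C. Villani. {\em Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{chizat}
L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. {\em J. Funct. Anal.}, 274:3090--3123, 2018.

\bibitem{piccoli}
B. Piccoli and F. Rossi. On properties of the generalized Wasserstein distance. arXiv:1304.7014v3, 2014.

\bibitem{beckmann}
M. Beckmann. A continuous model of transportation. {\em Econometrica}, 20:643--660, 1952.

\bibitem{xiong}
Z. Xiong, L. Li, Y.-N. Zhu, and X. Zhang. On the convergence of continuous and discrete unbalanced optimal transport models. arXiv:2303.17267, 2023.

\bibitem{li}
W. Li, E. K. Ryu, S. Osher, W. Yin, and W. Gangbo. A parallel method for earth mover's distance. {\em J. Sci. Comput.}, 75:182--197, 2018.

\bibitem{caffarelli}
L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. {\em Ann. of Math.}, 171:673--730, 2010.

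\bibitem{figalli}
A. Figalli. The optimal partial transport problem. {\em Arch. Ration. Mech. Anal.}, 195:533--560, 2010.

\bibitem{davila}
G. D\'avila and Y.-H. Kim. Dynamics of optimal partial transport. arXiv:1508.02673, 2015.

\bibitem{barrett}
J. W. Barrett and L. Prigozhin. Partial $L^1$ Monge--Kantorovich problem: variational formulation and numerical approximation. {\em Interfaces Free Bound.}, 11:201--238, 2009.

\bibitem{ryu}
E. K. Ryu, W. Li, P. Yin, and S. Osher. Unbalanced and partial $L_1$ Monge--Kantorovich problem: a scalable parallel first-order method. {\em J. Sci. Comput.}, 75, 2018.

\bibitem{igbida}
N. Igbida and V. T. Nguyen. Optimal partial mass transportation and obstacle Monge--Kantorovich equation. {\em J. Differential Equations}, 264, 2018.

\bibitem{phatak}
A. Phatak, S. Raghvendra, C. Tripathy, and K. Zhang. Computing all optimal partial transports. In {\em International Conference on Learning Representations}, 2023.

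\bibitem{ahuja}
R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. {\em Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{rezende}
P. J. de Rezende, D. T. Lee, and Y. F. Wu. Rectilinear shortest paths in the presence of rectangular barriers. {\em Discrete Comput. Geom.}, 4:41--53, 1989.

\end{thebibliography}

\appendix
\section{Proofs of the auxiliary results}\label{apdx}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
A feasible source has total mass zero. For smooth admissible $u$ the constraint therefore gives
\[
-\int u\,\dif\rho=\int\nabla u\cdot\dif\boldm+\int(u-\alpha)\,\dif\eta\le\int|\boldm|_p+\alpha\|\eta\|.
\]
By mollification, the maximum in the statement is at most $W(\alpha)$.

Let $\gamma$ be a partial plan, and let $\nu^\pm$ be the parts of $\rho^\pm$ that it leaves unused. Sending flux along the segments $[x,y]$ according to $\gamma$ gives a feasible pair with $\eta=\nu^--\nu^+$. So $W(\alpha)$ is at most the minimum in the statement.

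Finally, the Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{villani} says that the transport cost for a metric is the maximum of $-\int u\,\dif\rho$ over the functions that are $1$-Lipschitz for that metric. For the metric $\min(|x-y|,2\alpha)$ these are the admissible $u$, up to additive constants. Restricting an optimal coupling to $\{|x-y|\le2\alpha\}$ gives a partial plan with the same objective value. Hence the three quantities agree. If $2\alpha\ge d^{1/p}$, the truncation has no effect on $\Om$ and $W(\alpha)=W(\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
Let $\gamma,\gamma'$ be optimal partial plans for $\alpha,\beta$, and let $u$ be a maximizer for $\alpha$. With $\nu^\pm$ as above,
\[
\int|x-y|\,\dif\gamma+2\alpha\|\nu^-\|=-\int u\,\dif\rho=\int\big(u(y)-u(x)\big)\dif\gamma+\int u\,\dif\nu^--\int u\,\dif\nu^+.
\]
Thus $u(y)-u(x)=|x-y|$ on the support of $\gamma$, $u=0$ on that of $\nu^+$, and $u=2\alpha$ on that of $\nu^-$. Differentiability gives $W'(\alpha)=2(\|\rho^+\|-\|\gamma\|)$, and likewise for $\beta$. Hence $\|\gamma'\|-\|\gamma\|=D(\alpha,\beta)/2$.

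Regard $\gamma'-\gamma$ as a flow between the disjoint sets $P=\operatorname{supp}\rho^+$ and $Q=\operatorname{supp}\rho^-$. It has a forward arc $x\to y$ where $\gamma'(x,y)>\gamma(x,y)$, and a backward arc $y\to x$ where $\gamma'(x,y)<\gamma(x,y)$. Every nonnegative flow on a finite directed graph is a sum of directed cycles and of simple directed paths from nodes with net outflow to nodes with net inflow \cite[Chapter 3]{ahuja}. We keep only the paths that start in $P$ and end in $Q$. Their weight is at least the net outflow of $P$, which is $D(\alpha,\beta)/2$.

Such a path starts where $\nu^+>0$ and ends where $\nu^->0$, which gives (i). Each of its vertices is incident to one of its forward arcs, and these carry at most $\gamma'$, which gives (iii).

For (ii), let $\ell$ be the length of the forward arcs of a path minus that of its backward arcs. Subtracting a small multiple of the path from $\gamma'$ gives a partial plan, so optimality implies $\ell\le2\beta$. The backward arcs belong to the support of $\gamma$ and have zero slack. Summing the increments of $u$ along the path, we obtain
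\[
\sum_{\text{forward }x\to y}\big(|x-y|-u(y)+u(x)\big)=\ell-2\alpha\le2\delta.
\]
Each term on the left is at least $\sigma(x,y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $\rho\in\cA_0(\Lambda)$. Moving the mass at each point to a nearest point of $\Om_h$ gives a measure in $\cA_h(\Lambda)$. By Proposition \ref{prop:dual}, its value function $W_h$ satisfies $|W_h-W|\le dh\Lambda$. Outside a countable set, $W$ and all the $W_{1/N}$ are differentiable, and there $W_{1/N}'\to W'$ by concavity. This proves the bound for $h=0$ and $\alpha<\beta$ outside a countable set. For any $h\ge0$ and $\alpha\le\beta$, approximate $\alpha$ from the left and $\beta$ from the right by points for which the bound is known.
\end{proof}

\end{document}
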